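\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\St}{\widetilde S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}

\title[A closed range theorem for split equilibrium problems]{A nonlinear closed range theorem and well-posedness for analytic split equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

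\begin{document}

\begin{abstract}
We extend Banach's open mapping and closed range theorems to monotone problems in reflexive spaces whose data are polynomial, or analytic uniformly on bounded sets. A solvable split equilibrium problem of this kind over polyhedra is metrically well-posed if and only if a certain set of attainable right-hand sides has closed affine hull. It then satisfies a H\"older error bound, and for polynomial data we find the optimal exponent, which depends only on the degree. For nonlinear analytic constraints we determine exactly when uniqueness implies well-posedness in infinite dimensions. We also obtain a \L ojasiewicz--Simon inequality with no Fredholm hypothesis. Examples show the role of the main assumptions.
\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

Hadamard required three things of a well-posed problem: existence of a solution, uniqueness, and stability. For a linear equation in Banach spaces, stability is decided by existence alone. By Banach's theorems, approximate solutions approach the solution set exactly when the right-hand sides for which the equation is solvable form a closed subspace. For nonlinear problems, stability is usually expressed through approximating sequences. This approach is due to Tykhonov \cite{Ty} and Furi and Vignoli \cite{FV} for minimization problems, and to Lucchetti and Patrone \cite{LP} for variational inequalities (VIs).

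Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X_1$, and let $F:C\to X_1^*$. The VI asks for $x^*\in C$ such that
\begin{equation}\label{VI}
\la F(x^*),p-x^*\ra\ge0,\quad\forall p\in C.
\end{equation}
Replacing the left side by $f(x^*,p)$, where $f$ is a bifunction, gives the equilibrium problem, whose well-posedness is studied in \cite{BKP}. Censor, Gibali and Reich \cite{CGR} coupled two VIs by a linear operator. The same coupling of two equilibrium problems is the split equilibrium problem (SEP). Given a second such set $Q\subset X_2$, a second bifunction $g$ and a bounded linear operator $A:X_1\to X_2$, it asks for $(x^*,y^*)\in C\times Q$ such that
\begin{equation}\label{SEP}
y^*=Ax^*,\qquad f(x^*,p)\ge0\quad\forall p\in C,\qquad g(y^*,q)\ge0\quad\forall q\in Q.
\end{equation}

Dey, Vetrivel and Xu \cite[Theorem 4.1]{DVX} proved that a monotone SEP in finite dimensions is well-posed if and only if it has a unique solution. Related finite-dimensional theorems appear in \cite{DGR,DR}. It is asked in \cite{DVX} whether the equivalence survives in infinite-dimensional Hilbert spaces. Taken literally it does not, as a familiar quadratic example shows (Example \ref{Ex:ball}). That example is a linear equation whose range is not closed. This suggests asking whether a range condition is all that is missing for nonlinear problems too. We show that it is for analytic data.

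Several earlier results on stability are close to ours. Affine problems over polyhedra in $\R^n$ satisfy Lipschitz error bounds, by Hoffman \cite{Ho} and Robinson \cite{Ro}. Tuan, Lim and Yen \cite{TLY} extended this to affine VIs in Hilbert spaces when the operator has closed range. For general polynomial systems, VIs and complementarity problems in $\R^n$, H\"older error bounds are known \cite{LMNP,PN,DP}, with explicit exponents that decay exponentially in $n$. Convex polynomials on $\R^n$ are treated in \cite{Ya,Li,SSW}. For analytic functions in infinite dimensions there is the \L ojasiewicz--Simon inequality \cite{Si,Ch,FM}, which rests on Fredholm-type assumptions on the Hessian. Haraux and Jendoubi \cite{HJ} showed that analyticity alone is not enough, and related the quadratic case to the closed range property.

Our main results are the following. The derivative of the operator at a solution is allowed to vanish in all of them.
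\begin{itemize}
\item For real analytic monotone data and polyhedral constraints, local well-posedness implies a H\"older error bound. If the operators are polynomials of odd degree $d$, the exponent is $1/d$. This is optimal, and in finite dimensions the bound always holds (Theorem \ref{Thm:local}).
\item Suppose that the data are monotone on the whole space and analytic uniformly on bounded sets. Then a solvable SEP over polyhedra is metrically well-posed if and only if $F(X_1)+A^*G(X_2)$ has closed affine hull, where $F,G$ are the operators associated with $f,g$ (Theorem \ref{Thm:range}).
\item A surjective monotone operator of this class is a homeomorphism with locally H\"older inverse. Thus Hadamard's first condition implies the other two (Theorem \ref{Thm:open}).
\item With nonlinear analytic constraints, well-posedness is equivalent to uniqueness together with a closed range condition that includes the active constraints (Theorem \ref{Thm:unique}).
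\end{itemize}

Two ideas in the proofs are borrowed. Testing the flatness of a convex function along lines is familiar in harmonic analysis \cite{BNW,Sc}. Combining a growth estimate in the nonlinear directions with Hoffman's bound in the others goes back to Luo and Tseng \cite{LT}. What replaces compactness here is a rigidity property of the directions in which a monotone map is asymptotically flat (Lemmas \ref{Lem:flat} and \ref{Lem:rigid}).

Section \ref{Sec:2} contains definitions and tools. Section \ref{Sec:3} treats approximating sequences and the local error bound. The closed range and open mapping theorems are proved in Section \ref{Sec:4}. Section \ref{Sec:5} returns to the question of \cite{DVX}, and Section \ref{Sec:6} concludes.

\section{Preliminaries}\label{Sec:2}

All Banach spaces are real and reflexive. We write $\Ball(z,\rho)$ for a closed ball, $N_D$ for the normal cone of a convex set $D$, and $H(\cdot,\cdot)$ for the Hausdorff distance. Linear spans and affine hulls are algebraic: no closure is taken. For an integer $m\ge1$, we denote by $\bar m$ the largest odd integer not exceeding $m$.

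\begin{definition}
A map $\Phi$ from a subset of $X$ to $X^*$ is \emph{monotone} if $\la\Phi(z)-\Phi(p),z-p\ra\ge0$ for all $z,p$. A bifunction $f$ is \emph{monotone} if $f(x,p)+f(p,x)\le0$ for all $x,p$.
\end{definition}

\begin{definition}
A $C^\infty$ map $\Phi$ is \emph{uniformly analytic} on a set $U$ if there is $\kappa$ such that
\[
\|\Phi^{(k)}(z)\|\le\kappa^{k+1}k!,\quad\forall z\in U,\ k\ge0.
\]
It is \emph{boundedly analytic} if it is defined on the whole space and is uniformly analytic on every ball.
\end{definition}

A real analytic map is uniformly analytic near each point. Continuous polynomials are boundedly analytic, and so is $\sqrt{1+\|x\|^2}$ on a Hilbert space.

We use two classical facts. The first is stated in \cite{Ho} for $\R^n$, and the general case follows by factoring out the common kernel of the functionals. Its last assertion is Farkas' lemma.

\begin{lemma}[Hoffman]\label{Lem:Hof}
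Let $a_1,\dots,a_k\in X^*$, $\beta_1,\dots,\beta_k\in\R$ and $e(z)=\max_i(\la a_i,z\ra-\beta_i)^+$. If $P=\{e=0\}$ is nonempty, then $\dist(\cdot,P)\le c\,e$ for some constant $c$. If $P$ is empty, then $\inf e>0$.
\end{lemma}

\begin{lemma}[Browder \cite{Br}]\label{Lem:Bro}
Let $T:X\to X^*$ be monotone and continuous, let $j:X\to\R$ be convex and continuous, and let $D\ne\emptyset$ be bounded, closed and convex. Then $0\in T(z)+\partial j(z)+N_D(z)$ for some $z\in D$.
\end{lemma}

The next lemma is a form of the Br\o ndsted--Rockafellar principle; compare \cite{BS}.

\begin{lemma}\label{Lem:Eke}
Let $D$ be closed and convex, let $z\in D$, and let $\Phi:\Ball(z,\tau)\to X^*$ be $\ell$-Lipschitz. Suppose that $0<\gamma<\tau^2$ and $\la\Phi(p),z-p\ra\le\gamma$ for all $p\in D\cap\Ball(z,\tau)$. Then some $z'\in D$ satisfies
\[
\|z'-z\|\le\sqrt\gamma,\qquad \dist(0,\Phi(z')+N_D(z'))\le(1+3\ell)\sqrt\gamma.
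\]
\end{lemma}

\begin{proof}
The convex function $j(p)=\la\Phi(z),p-z\ra+\ell\|p-z\|^2$ vanishes at $z$ and is at least $-\gamma$ on $D\cap\Ball(z,\tau)$. Ekeland's principle \cite{Ek} gives a point $z'$ with $\|z'-z\|\le\sqrt\gamma$ which minimizes $j+\sqrt\gamma\|\cdot-z'\|$ on this set. Since $z'$ is interior to the ball, $\dist(0,\Phi(z)+N_D(z'))\le(1+2\ell)\sqrt\gamma$. Finally, $\|\Phi(z')-\Phi(z)\|\le\ell\sqrt\gamma$.
\end{proof}

Analyticity enters through the following lemma.

\begin{lemma}\label{Lem:one}
Let $\psi_n:[-\tau,\tau]\to\R$ be nondecreasing, with $\psi_n(0)=0$ and $|\psi_n^{(k)}|\le\kappa^{k+1}k!$ for all $n,k$. Let $s_n\in(0,\tau]$. If $\psi_n(s_n)/s_n^k\to0$ for every $k\ge1$, then $\psi_n\to0$ and $\psi_n'\to0$ uniformly. If the $\psi_n$ are polynomials of degree at most $m$, the hypothesis is needed only for $k=\bar m$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $s_n\to s$ and $\psi_n\to\psi$ with all derivatives. The limit $\psi$ is analytic and nondecreasing, and it suffices to show that $\psi=0$. If $s>0$, then $\psi$ vanishes on $[0,s]$, hence everywhere.

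Let $s=0$. On $[0,s_n]$, the Taylor polynomial of $\psi_n$ of degree $k$ at $0$ is bounded in absolute value by $\psi_n(s_n)+\kappa^{k+2}s_n^{k+1}=o(s_n^k)$. Rescale to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $k$. This gives $\psi_n^{(j)}(0)s_n^j=o(s_n^k)$, so $\psi^{(j)}(0)=0$ for $j\le k$. If $k$ is arbitrary, then $\psi=0$. In the polynomial case $\psi$ is a multiple of the even power $t^{\bar m+1}$, and monotonicity forces $\psi=0$.
\end{proof}

\section{Approximating Sequences, Error Bounds and Well-Posedness}\label{Sec:3}

From now on we assume the following.
\begin{itemize}
\item[(H)] There are open convex sets $\Omega_1\supset C$ and $\Omega_2\supset Q$ such that $f:\Omega_1\times\Omega_1\to\R$ and $g:\Omega_2\times\Omega_2\to\R$ are real analytic, monotone, convex in the second variable, and zero on the diagonal.
\end{itemize}
Let $F(x)$ be the derivative of $f(x,\cdot)$ at $x$, and define $G$ from $g$ in the same way. Convexity and monotonicity give
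\begin{equation}\label{sandwich}
\la F(x),p-x\ra\le f(x,p)\le-f(p,x)\le\la F(p),p-x\ra .
\end{equation}
Hence $F$ and $G$ are monotone. Put $X=X_1\times X_2$ with the sum norm, $D=C\times Q$, and for $z=(x,y)$,
\[
\Phi(z)=(F(x),G(y)),\qquad Bz=y-Ax.
\]
The \emph{residual} of $z\in D$ is
\[
r(z)=\dist(0,\Phi(z)+N_D(z))+\|Bz\|.
\]
The solution set $S$ of \eqref{SEP} is $\{z\in D:r(z)=0\}$. By Minty's lemma it also consists of the $z\in D\cap\ker B$ with $\la\Phi(p),z-p\ra\le0$ for all $p\in D$. In particular, $S$ is closed and convex.

\begin{definition}\label{Def:wp}
Let $\St(\epsilon)$ be the set of $(x,y)\in D$ such that
\begin{equation}\label{ASEP}
\begin{cases}
\|y-Ax\|\le\epsilon,\\
f(x,p)\ge-\epsilon(1+\|p-x\|),\quad\forall p\in C,\\
g(y,q)\ge-\epsilon(1+\|q-y\|),\quad\forall q\in Q.
\end{cases}
\end{equation}
A sequence $(z_n)$ is \emph{approximating} if $z_n\in\St(\epsilon_n)$ with $\epsilon_n\to0$. Suppose that $S\neq\emptyset$. The SEP is \emph{metrically well-posed} if $\dist(z_n,S)\to0$ for every approximating sequence, and \emph{well-posed} if in addition $S$ is a singleton. It is \emph{locally well-posed} at $z^*\in S$ if $\dist(z_n,S)\to0$ for every approximating sequence in some fixed neighborhood of $z^*$.
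\end{definition}

\begin{remark}
The sets $S(\epsilon)$ of \cite{DVX} have $-\epsilon$ on the right in the last two lines of \eqref{ASEP}. Thus $S(\epsilon)\subset\St(\epsilon)$, and all our estimates apply to $S(\epsilon)$. The two notions of well-posedness clearly agree when $C$ and $Q$ are bounded. On unbounded sets we add the term $\|p-x\|$, in the spirit of \cite{LP}. Without it, every approximate solution of \eqref{VI} with $C=X_1$ would be an exact solution.
\end{remark}

By \eqref{sandwich}, every $z\in D$ belongs to $\St(r(z))$, and
\begin{equation}\label{minty}
\la\Phi(p),z-p\ra\le\epsilon(2+\|p-z\|),\quad\forall z\in\St(\epsilon),\ p\in D.
\end{equation}
The monotonicity of $N_D$ gives
\begin{equation}\label{resid}
0\le\la\Phi(z)-\Phi(\bar z),z-\bar z\ra\le r(z)\|z-\bar z\|,\quad\forall z\in D,\ \bar z\in S.
\end{equation}

Whenever a solution $z^*$ is fixed, we translate it to the origin. This does not change $B$. We choose $\rho>0$ such that $\Phi$ is monotone and uniformly analytic on $\Ball(0,2\rho)$, and we put
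\[
\Phi_0=\Phi-\Phi(0),\qquad\Lambda=\Phi'(0).
\]
The next definition and the two lemmas after it apply to any such map $\Phi$ and any bounded linear operator $B$ on $X$.

\begin{definition}
Let $(v_n)$ be a bounded sequence, and call $t\in\R$ admissible if $|t|\sup_n\|v_n\|\le\rho$. The sequence is \emph{flat} if $\la\Phi_0(tv_n),v_n\ra\to0$ for some admissible $t>0$. By Lemma \ref{Lem:one}, this then holds for all admissible $t$. A flat sequence is \emph{degenerate} if also $\Lambda v_n\to0$ and $Bv_n\to0$. We denote by $V$ the set of vectors whose constant sequence is flat, and put $Z=V\cap\ker\Lambda\cap\ker B$.
\end{definition}

Although flatness is a nonlinear condition, it defines a linear space.

\begin{lemma}\label{Lem:flat}
If $(v_n)$ is flat, then $(\Lambda+\Lambda^*)v_n\to0$, and $\Phi_0(tv_n)-t\Lambda v_n\to0$ for every admissible $t$. The set $V$ is a closed subspace, and $\Phi_0=\Lambda$ on $V\cap\Ball(0,\rho)$. The flat sequences form a vector space which contains all norm null sequences and all bounded sequences in $V$.
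\end{lemma}

\begin{proof}
Let $\ell$ be a Lipschitz constant for $\Phi$ and $\Phi'$ on $\Ball(0,2\rho)$. Take $z,z'\in\Ball(0,\rho)$ and $\theta\in(0,1)$, and put
\begin{gather*}
w=\theta z+(1-\theta)z',\qquad u=\theta\Phi(z)+(1-\theta)\Phi(z'),\\
\eta=\la\Phi(z)-\Phi(z'),z-z'\ra.
\end{gather*}
For $p\in\Ball(0,2\rho)$ we have the identity behind the transportation formula of \cite{BS}:
\begin{multline*}
\la u-\Phi(p),w-p\ra+\theta(1-\theta)\eta\\
=\theta\la\Phi(z)-\Phi(p),z-p\ra+(1-\theta)\la\Phi(z')-\Phi(p),z'-p\ra\ge0.
\end{multline*}
Letting $p$ range over $\Ball(w,\tau)$, we get $\|u-\Phi(w)\|\le\eta/\tau+\ell\tau$ for $0<\tau\le\rho$. Therefore
\begin{equation}\label{affine}
u-\Phi(w)\to0\quad\text{as }\eta\to0,\text{ uniformly in }z,z',\theta.
\end{equation}

Let $(v_n)$ be flat. With $z=tv_n$ and $z'=0$, \eqref{affine} gives $\theta\Phi_0(tv_n)-\Phi_0(\theta tv_n)\to0$. Since $\|\Phi_0(\theta tv_n)-\theta t\Lambda v_n\|\le\ell\theta^2\rho^2$, we obtain
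\[
\limsup_n\|\Phi_0(tv_n)-t\Lambda v_n\|\le\ell\theta\rho^2 .
\]
As $\theta$ is arbitrary, $\Phi_0(tv_n)-t\Lambda v_n\to0$. Hence $\la\Lambda v_n,v_n\ra\to0$. The Cauchy--Schwarz inequality for the nonnegative form $\Lambda+\Lambda^*$ yields $(\Lambda+\Lambda^*)v_n\to0$.

Let $(v_n')$ also be flat, and let $t>0$ be admissible for both sequences. For $z=tv_n$ and $z'=tv_n'$ we have $\eta=t^2\la\Lambda(v_n-v_n'),v_n-v_n'\ra+o(1)\to0$. By \eqref{affine}, the midpoints $w_n=(v_n+v_n')/2$ satisfy $\Phi_0(tw_n)=t\Lambda w_n+o(1)$. Since $(\Lambda+\Lambda^*)w_n\to0$, the sequence $(w_n)$ is flat. The remaining assertions follow from the definition and the continuity of $\Phi$.
\end{proof}

We shall show that well-posedness is governed by the condition
\begin{equation}\label{L}
\dist(v_n,Z)\to0\quad\text{for every degenerate sequence }(v_n).\tag{L}
\end{equation}

\begin{lemma}\label{Lem:L}
\begin{itemize}
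\item[(i)] If \eqref{L} holds for weakly null degenerate sequences, then it holds for all degenerate sequences.
\item[(ii)] Assume \eqref{L}. If $(v_n)$ is flat, $Bv_n\to0$ and $(\Lambda v_n)$ converges, then $\dist(v_n-v,Z)\to0$ for some $v\in V$ with $Bv=0$ and $\Lambda v=\lim\Lambda v_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that a flat sequence $(v_n)$ is Cauchy in $X/Z$. Then $v_n-\zeta_n\to v$ for some $v\in X$ and some bounded sequence $(\zeta_n)$ in $Z$. By Lemma \ref{Lem:flat}, $v\in V$. Also $\Lambda v_n\to\Lambda v$ and $Bv_n\to Bv$.

In (ii), the differences $v_{n_j}-v_{k_j}$ form a degenerate sequence whenever $n_j,k_j\to\infty$. So $(v_n)$ is Cauchy in $X/Z$, and the assertion follows. In (i), by reflexivity it suffices to treat a weakly convergent degenerate sequence. Its differences are degenerate and weakly null, so it is Cauchy in $X/Z$. The corresponding vector $v$ lies in $Z$.
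\end{proof}

By a polyhedron we mean an intersection of finitely many closed half-spaces, the whole space included.

\begin{theorem}\label{Thm:local}
Assume {\rm(H)}, let $z^*\in S$, and suppose that $D$ coincides with a polyhedron near $z^*$. Then the following are equivalent.
\begin{itemize}
\item[(a)] The SEP \eqref{SEP} is locally well-posed at $z^*$.
\item[(b)] Condition \eqref{L} holds at $z^*$.
\item[(c)] There are an integer $d\ge1$ and a constant $c$ such that, for all $z\in D$ near $z^*$,
\begin{equation}\label{EB}
\dist(z,S)^d\le c\,r(z),\qquad\text{and}\qquad\dist(z,S)^{d+1}\le c\,\epsilon\ \text{ if }z\in\St(\epsilon).
\end{equation}
\end{itemize}
If $F$ and $G$ are polynomials of degree at most $m$, one can take $d=\bar m$ in {\rm(c)}. If $X$ is finite-dimensional, then {\rm(a)--(c)} always hold.
\end{theorem}

\begin{proof}
Let $z^*=0$. Decrease $\rho\le1$ so that $D$ agrees on $\Ball(0,2\rho)$ with the polyhedron $P=\{z:\la a_i,z\ra\le\beta_i\text{ for all }i\}$. Put
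\[
E=\spn\{a_i\},\qquad W=\{v\in V:Bv=0,\ \Lambda v\in E\}.
\]
Then $W$ is closed, $W/Z$ is finite-dimensional, and $\Phi(0)\in E$. If $z\in S\cap\Ball(0,\rho)$, then $z\in V$ by \eqref{resid}, and $\Lambda z=\Phi(z)-\Phi(0)\in E$. Thus
\begin{equation}\label{SW}
S\cap\Ball(0,\rho)\subset W.
\end{equation}

The implication (c)$\Rightarrow$(a) is clear. In finite dimensions weakly null sequences are norm null, so (b) holds by Lemma \ref{Lem:L}(i).

(a)$\Rightarrow$(b). Let $(v_n)$ be degenerate and weakly null. Since $\la a_i,v_n\ra\to0$, we may add a norm null sequence and assume that $\la a_i,v_n\ra=0$ for all $i,n$. For small fixed $t>0$ we then have $tv_n\in D$ and $N_D(tv_n)=N_D(0)\ni-\Phi(0)$. By Lemma \ref{Lem:flat},
\[
r(tv_n)\le\|\Phi_0(tv_n)\|+t\|Bv_n\|\to0.
\]
Now (a) and \eqref{SW} give $\dist(v_n,W)\to0$. In $X/Z$, the sequence $(v_n)$ is weakly null and approaches a finite-dimensional subspace, so it tends to zero. Lemma \ref{Lem:L}(i) yields \eqref{L}.

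(b)$\Rightarrow$(c). Suppose that one of the estimates \eqref{EB} fails for every $d$, every $c$ and every neighborhood. Then there are $z_n\in D$ with $z_n\to0$ and $s_n=\dist(z_n,S)>0$ such that one of the following holds for all $k\ge1$:
\begin{equation}\label{fail}
r(z_n)/s_n^k\to0,\qquad\text{or}\qquad z_n\in\St(\epsilon_n)\ \text{ and }\ \epsilon_n/s_n^{k+1}\to0.
\end{equation}
In the polynomial case, failure for $d=\bar m$ gives \eqref{fail} for $k=\bar m$, which will suffice. Let $\bar z_n\in S$ be a nearest point to $z_n$, and put $v_n=(z_n-\bar z_n)/s_n$. Then $\bar z_n\to0$.

\emph{Step 1: $(v_n)$ is flat.} Let $\psi_n(t)=\la\Phi(\bar z_n+tv_n)-\Phi(\bar z_n),v_n\ra$ for $|t|\le\rho$. In the first case of \eqref{fail}, $\psi_n(s_n)\le r(z_n)$ by \eqref{resid}. In the second case, use \eqref{minty} with $p=(z_n+\bar z_n)/2$. Together with $\la\Phi(\bar z_n),v_n\ra\ge0$, it gives $\psi_n(s_n/2)\le6\epsilon_n/s_n$. In both cases $\psi_n\to0$ by Lemma \ref{Lem:one}. Since $\bar z_n\to0$, the sequence $(v_n)$ is flat.

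\emph{Step 2: reduction to $W$.} There are $z_n'\in D$ with
\[
\|z_n'-z_n\|+r(z_n')=o(s_n).
\]
In the first case take $z_n'=z_n$. In the second, apply Lemma \ref{Lem:Eke} with $\tau=\rho$ and $\gamma=3\epsilon_n=o(s_n^2)$. The sequence $v_n'=(z_n'-\bar z_n)/s_n$ is flat. Since $\Phi'$ is continuous and $\bar z_n\in V$,
\begin{equation}\label{expand}
\Phi(z_n')=\Phi(\bar z_n)+s_n\Lambda v_n'+o(s_n)=\Phi(0)+\Lambda z_n'+o(s_n).
\end{equation}
We have $\Phi(\bar z_n)\in E$ and $\dist(\Phi(z_n'),E)=o(s_n)$, so $\dist(\Lambda v_n',E)\to0$. Also $Bv_n'\to0$. Pass to a subsequence along which $\Lambda v_n'$ converges to a point of $E$. Lemma \ref{Lem:L}(ii) gives $\dist(v_n',W)\to0$. As $\bar z_n\in W$, there are $w_n\in W$ with $\|w_n-z_n'\|=o(s_n)$.

\emph{Step 3: the polyhedral estimate.} Passing to a further subsequence, assume that the set $I=\{i:\la a_i,z_n'\ra=\beta_i\}$ does not depend on $n$. Let $S_I$ be the set of $w\in W\cap P$ such that
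\[
\la a_i,w\ra=\beta_i\ \ (i\in I),\qquad-\Phi(0)-\Lambda w\in\cone\{a_i:i\in I\}.
\]
The cone is polyhedral in $E$, so $S_I$ is described in $W$ by finitely many continuous affine inequalities. The cone also equals $N_D(z_n')$. Hence, by \eqref{expand}, $w_n$ violates these inequalities by $o(s_n)$. Lemma \ref{Lem:Hof} shows that $S_I\ne\emptyset$ and provides $w_n'\in S_I$ with $\|w_n'-w_n\|=o(s_n)$. For large $n$ we have $w_n'\in V\cap\Ball(0,\rho)$, so $\Phi(w_n')=\Phi(0)+\Lambda w_n'$ and $w_n'\in S$. Then $s_n\le\|z_n-w_n'\|=o(s_n)$, a contradiction.
\end{proof}

\begin{corollary}
Let $\varphi$ be convex and real analytic near a minimizer $x^*\in X_1$. Suppose that every minimizing sequence in some neighborhood of $x^*$ approaches the set of minimizers. Then, for some integer $d\ge1$ and some $c$,
\[
(\varphi(x)-\varphi(x^*))^{d/(d+1)}\le c\,\|\varphi'(x)\|\quad\text{for all $x$ near }x^*.
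\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{Thm:local} with $X_2=\{0\}$, $f(x,p)=\varphi(p)-\varphi(x)$ and $C$ a small ball about $x^*$. By convexity and \eqref{EB},
\[
\varphi(x)-\varphi(x^*)\le\|\varphi'(x)\|\dist(x,S)\le c\|\varphi'(x)\|^{1+1/d}.\qedhere
\]
\end{proof}

\begin{remark}
This is the \L ojasiewicz--Simon inequality. For convex functions, qualitative well-posedness thus replaces all assumptions on the Hessian.
\end{remark}

In the examples we take $X_2=\{0\}$ unless we say otherwise.

\begin{example}
Let $d$ be odd, $C=\R$ and $f(x,p)=p^{d+1}-x^{d+1}$. Then $F$ has degree $d$, $S=\{0\}$, $r(x)=(d+1)|x|^d$ and $x\in S(x^{d+1})$. So both exponents in Theorem \ref{Thm:local} are optimal for every $m$.
\end{example}

\begin{example}
Monotonicity on $C$ alone does not give an exponent independent of the dimension. For $n\ge2$ let $C=\R^n\times\R_+^{n-1}$ and
\[
L(\xi,\lambda)=\xi_n^2+\sum_{i<n}\lambda_i(\xi_i^2-\xi_{i+1}),\qquad F=(\nabla_\xi L,-\nabla_\lambda L).
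\]
The map $F$ is quadratic, and it is monotone on $C$ because $L$ is convex--concave there. The only solution of \eqref{VI} is $0$. The point with $\lambda=0$ and $\xi_i=t^{2^{i-1}}$, $t>0$, has norm at least $t$ and residual at most $2t^{2^{n-1}}$.
\end{example}

\section{Well-Posedness and Existence of Solutions}\label{Sec:4}

We now impose a global hypothesis.
\begin{itemize}
\item[(G)] Condition (H) holds with $\Omega_1=X_1$ and $\Omega_2=X_2$, and $f$ and $g$ are boundedly analytic.
\end{itemize}
Then $\rho$ may be taken arbitrarily large. Define
\[
\mathcal R=F(X_1)+A^*G(X_2)\subset X_1^*.
\]
This set records only the existence of solutions. Indeed, $u\in F(X_1)$ if and only if some $x$ satisfies $f(x,p)\ge\la u,p-x\ra$ for all $p\in X_1$.

The next two lemmas hold for any monotone boundedly analytic map $\Phi:X\to X^*$ and any bounded linear operator $B:X\to Y$. The first says that flatness along one sequence of segments spreads to the whole space.

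\begin{lemma}\label{Lem:rigid}
Let $(z_n)$ and $(v_n)$ be bounded, and put $\psi_n(t)=\la\Phi(z_n+tv_n)-\Phi(z_n),v_n\ra$. If $\psi_n(t)\to0$ for some $t>0$, then $(v_n)$ is flat and, uniformly for $z$ in bounded sets,
\begin{equation}\label{rigid}
\Phi'(z)v_n-\Lambda v_n\to0,\qquad\Phi'(z)^*v_n+\Lambda v_n\to0.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{Lem:one}, $\psi_n(t)\to0$ for all $t\in\R$, and $\psi_n'(0)\to0$. Put $\Delta_n(p)=\Phi(z_n+p)-\Phi(z_n)$. Monotonicity at the points $z_n+tv_n$ and $z_n+p$ reads
\[
t\la\Delta_n(p),v_n\ra+\la\Delta_n(tv_n),p\ra\le t\psi_n(t)+\la\Delta_n(p),p\ra.
\]
Add these inequalities for the three vectors $p$, $q$ and $-p-q$. The second terms on the left cancel. Thus the function
\[
\omega_n(p,q)=\la\Delta_n(p)+\Delta_n(q)+\Delta_n(-p-q),v_n\ra
\]
satisfies $t\omega_n(p,q)\le3t\psi_n(t)+c_R$ for $\|p\|,\|q\|\le R$, where $c_R$ does not depend on $n$ or $t$. Using both signs of $t$, we get
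\[
|\omega_n(p,q)|\le3\max\{\psi_n(t),-\psi_n(-t)\}+c_R/t,\quad\forall t>0.
\]
Let $n\to\infty$ and then $t\to\infty$. It follows that $\omega_n\to0$ uniformly on bounded sets. The second derivatives of $\omega_n$ are uniformly bounded on bounded sets, so by Taylor's formula the first derivatives also tend to zero there uniformly. Differentiation in $p$ gives
\begin{equation}\label{adj}
(\Phi'(z)-\Phi'(z'))^*v_n\to0\quad\text{uniformly for bounded }z,z'.
\end{equation}

Since $\la\Phi'(z_n)v_n,v_n\ra=\psi_n'(0)\to0$, \eqref{adj} shows that $\la\Phi'(z)v_n,v_n\ra\to0$ uniformly on bounded sets. In particular $(v_n)$ is flat. The Cauchy--Schwarz inequality for the nonnegative form $\Phi'(z)+\Phi'(z)^*$ gives $(\Phi'(z)+\Phi'(z)^*)v_n\to0$. Together with \eqref{adj} for $z'=0$, this proves \eqref{rigid}.
\end{proof}

Integrating \eqref{rigid}, we obtain
\begin{equation}\label{period}
\Phi(z+v)=\Phi(z)+\Lambda v,\quad\forall z\in X,\ v\in V,
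\end{equation}
and, for every flat sequence $(v_n)$,
\begin{equation}\label{dual}
\la\Phi_0(z),v_n\ra+\la\Lambda v_n,z\ra\to0\quad\text{uniformly for bounded }z.
\end{equation}

\begin{lemma}\label{Lem:range}
The subspace $M=\spn\Phi_0(X)+B^*(Y^*)$ is dense in $Z^\perp$. It is closed if and only if \eqref{L} holds. In that case $\Phi_0(\Ball(0,2))+B^*(Y^*)$ contains a neighborhood of $0$ in $Z^\perp$.
\end{lemma}

\begin{proof}
For $R>0$ consider the seminorm
\[
\sigma_R(v)=\sup_{\|z\|\le R}|\la\Phi_0(z),v\ra|+\|Bv\|.
\]
We claim that a bounded sequence is degenerate if and only if $\sigma_R(v_n)\to0$. Necessity follows from \eqref{dual}. Conversely, let $\sigma_R(v_n)\to0$. Taking $z=tv_n$ with small $t>0$ shows that $(v_n)$ is flat, and then \eqref{dual} gives $\Lambda v_n\to0$. For constant sequences the claim says that $Z$ is the annihilator of $M$. Hence $M$ is dense in $Z^\perp$.

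Suppose that $M$ is closed. Let $K_j$ be the absolutely convex hull of $\Phi_0(\Ball(0,j))\cup\{B^*y^*:\|y^*\|\le1\}$. Then $Z^\perp=M=\bigcup_jjK_j$. By Baire's theorem, the closure of some $K_j$ contains a ball of $Z^\perp$ about $0$. Therefore
\[
\dist(v,Z)=\sup\{\la u,v\ra:u\in Z^\perp,\ \|u\|\le1\}\le c\,\sigma_j(v),
\]
and \eqref{L} follows from the claim.

Conversely, assume \eqref{L} and let $u\in Z^\perp$. By \eqref{period}, $\Phi_0-u$ defines a continuous monotone map from $X/Z$ to its dual $Z^\perp$. Apply Lemma \ref{Lem:Bro} to this map, the function $\frac12\|Bz\|^2$ and the unit ball of $X/Z$. We obtain $z\in\Ball(0,2)$ with $\dist(z,Z)\le1$ and
\[
u=\Phi_0(z)+B^*y^*+\nu,
\]
where $\la y^*,Bz\ra=\|Bz\|^2=\|y^*\|^2$ and $\nu$ is normal to that ball at the class of $z$. If $\nu\ne0$, then $\dist(z,Z)=1$ and $\la\nu,z\ra=\|\nu\|$. Pairing with $z$ gives
\[
\la\Phi_0(z),z\ra+\|Bz\|^2+\|\nu\|\le\|u\|,
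\]
and the three terms on the left are nonnegative. Suppose that this happens along a sequence $u_n\to0$. Then $(z_n)$ is flat, $Bz_n\to0$ and $\Phi_0(z_n)\to0$. By Lemma \ref{Lem:flat}, $(z_n)$ is degenerate, which contradicts \eqref{L}. Hence $\nu=0$ for all small $u\in Z^\perp$. This proves the last assertion and shows that $M=Z^\perp$.
\end{proof}

For the SEP, $B^*y^*=(-A^*y^*,y^*)$. So the range of $B^*$ is the kernel of the surjection $\pi:X^*\to X_1^*$ given by $\pi(u_1,u_2)=u_1+A^*u_2$. Hence $M=\pi^{-1}(\pi M)$, and $\pi M$ is a translate of $\aff\mathcal R$. Since $\pi$ is a quotient map, Lemma \ref{Lem:range} gives
\begin{equation}\label{LR}
\text{\eqref{L} holds}\iff\aff\mathcal R\text{ is closed}.
\end{equation}

\begin{theorem}[Closed range theorem]\label{Thm:range}
Assume {\rm(G)}, let $C$ and $Q$ be polyhedra, and let $S\ne\emptyset$. Then the following are equivalent.
\begin{itemize}
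\item[(a)] The SEP \eqref{SEP} is metrically well-posed.
\item[(b)] It is locally well-posed at some solution.
\item[(c)] The affine hull of $F(X_1)+A^*G(X_2)$ is closed.
\item[(d)] There are an integer $d\ge1$ and $c,\epsilon_0>0$ such that
\begin{align*}
H(\St(\epsilon),S)&\le c\,\epsilon^{1/(d+1)}&&\text{if }0\le\epsilon\le\epsilon_0,\\
\dist(z,S)&\le c\,r(z)^{1/d}&&\text{if }z\in D\text{ and }r(z)\le\epsilon_0.
\end{align*}
\end{itemize}
If $F$ and $G$ are polynomials of degree at most $m$, one can take $d=\bar m$.
\end{theorem}

\begin{proof}
The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are clear. Theorem \ref{Thm:local} and \eqref{LR} give (b)$\Rightarrow$(c). Assume (c), and translate a solution to $0$. Then \eqref{L} holds.

We first claim that, for some $\delta\in(0,1]$, the estimates \eqref{EB} hold for all $z\in D$ with $\dist(z,S)\le\delta$. Otherwise we obtain \eqref{fail} with $s_n\to0$, but without $\bar z_n\to0$. Now $D=P$, and $S\subset W$ because $\rho$ is arbitrary in \eqref{SW}. Moreover, \eqref{period} gives
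\[
\Phi(\bar z_n+p)-\Phi(\bar z_n)=\Phi_0(p)\quad\forall p\in X,\qquad\Phi_0=\Lambda\text{ on }V.
\]
Hence $\psi_n(t)=\la\Phi_0(tv_n),v_n\ra$ in Step 1 of the proof of Theorem \ref{Thm:local}. In Step 2, $\Phi$ has the same Lipschitz constant on all the balls $\Ball(\bar z_n,2)$, and \eqref{expand} holds. In Step 3, $S_I\subset S$. These were the only uses of $\bar z_n\to0$, so we reach the same contradiction.

It remains to show that $\St(\epsilon)$ lies within distance $\delta$ of $S$ for small $\epsilon$. Since $z\in\St(r(z))$, both estimates in (d) will follow. Suppose that $z\in\St(\epsilon)$ and $s=\dist(z,S)>\delta$. Let $\bar z\in S$ be a nearest point, and put $t=\delta/(2s)$ and $\hat z=\bar z+t(z-\bar z)$. Then $\dist(\hat z,S)=\delta/2$ and $\|B\hat z\|\le\epsilon$. For $p\in D\cap\Ball(\hat z,1)$, inequality \eqref{minty} for $z$ and $\bar z$ gives
\[
\la\Phi(p),\hat z-p\ra\le t\epsilon(3+s)\le2\epsilon.
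\]
Lemma \ref{Lem:Eke} provides $z'\in D$ with $\|z'-\hat z\|+r(z')\le c'\sqrt\epsilon$. By \eqref{period}, $c'$ does not depend on $z$. For small $\epsilon$ we have $\delta/4\le\dist(z',S)\le\delta$, and the claim yields $(\delta/4)^d\le cc'\sqrt\epsilon$. This is impossible once $\epsilon$ is small enough.
\end{proof}

\begin{remark}
Condition (c) does not involve $C$ or $Q$, and it is unchanged when constants are added to $F$ and $G$. So if one solvable problem in this family is metrically well-posed, then all of them are. Compactness of $S$ is not required.
\end{remark}

\begin{example}
Let $X_2$ be a Hilbert space, $C=X_1$, $Q=X_2$, $f=0$ and $g(y,q)=\|q-b\|^2-\|y-b\|^2$. The SEP is the equation $Ax=b$, and $\mathcal R$ is the range of $A^*$. Here Theorem \ref{Thm:range}, with $d=1$, is Banach's closed range theorem.
\end{example}

For equations we obtain a two-point estimate.

\begin{theorem}[Open mapping theorem]\label{Thm:open}
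Let $\Phi:X\to X^*$ be monotone and boundedly analytic. Suppose that $\Phi$ is onto, or merely that $\aff\Phi(X)=X^*$. Then $\Phi$ is a homeomorphism onto an open set, and for every $R>0$ there are an integer $d\ge1$ and a constant $c$ such that
\begin{equation}\label{twopoint}
\|z-z'\|^d\le c\,\|\Phi(z)-\Phi(z')\|,\quad\forall z,z'\in\Ball(0,R).
\end{equation}
If $\Phi$ is a polynomial of degree at most $m$, then $\Phi(X)=X^*$ and one can take $d=\bar m$.
\end{theorem}

\begin{proof}
By Lemma \ref{Lem:range} with $B=0$, we have $Z=\{0\}$, and every degenerate sequence is norm null.

Suppose that \eqref{twopoint} fails. Then there are points $z_n$ and $z_n'=z_n+s_nv_n$ in $\Ball(0,R)$, with $s_n>0$ and $\|v_n\|=1$, such that $\|\Phi(z_n')-\Phi(z_n)\|/s_n^k\to0$ for every $k$. In the polynomial case this holds for $k=\bar m$. By Lemma \ref{Lem:one}, the hypothesis of Lemma \ref{Lem:rigid} is satisfied. So $(v_n)$ is flat, and \eqref{rigid} gives
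\[
\Lambda v_n=(\Phi(z_n')-\Phi(z_n))/s_n+o(1)\to0.
\]
Thus $(v_n)$ is degenerate, a contradiction. This proves \eqref{twopoint}, and in particular $\Phi$ is injective.

The origin may be placed at any point $z$. By the last assertion of Lemma \ref{Lem:range}, $\Phi(\Ball(z,2))$ is therefore a neighborhood of $\Phi(z)$. Hence $\Phi(X)$ is open and $\Phi^{-1}$ is locally bounded. By \eqref{twopoint}, $\Phi^{-1}$ is continuous.

Let $\Phi$ be a polynomial. We show that preimages of bounded sets are bounded. Suppose that $\|\Phi_0(t_nv_n)\|\le b$ with $\|v_n\|=1$ and $t_n\to\infty$. The polynomial $\psi_n(t)=\la\Phi_0(tv_n),v_n\ra$ takes values in $[0,b]$ on $[0,t_n]$. Markov's inequality for the derivative gives $\psi_n(1)\le2m^2b/t_n\to0$, so $(v_n)$ is flat. By monotonicity,
\[
\la\Phi_0(t_nv_n)-\Phi_0(z),v_n-z/t_n\ra\ge0.
\]
Hence $\la\Phi_0(z),v_n\ra\le b+o(1)$ uniformly on bounded sets. By \eqref{dual}, $R\limsup_n\|\Lambda v_n\|\le b$ for every $R$. So $(v_n)$ is degenerate, again a contradiction. It now follows from \eqref{twopoint} that $\Phi(X)$ is closed. Being also open, it equals $X^*$.
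\end{proof}

In the remaining examples, $K$ is the operator on $\ell^2$ defined on the standard basis by $Ke_k=2^{-k}e_k$.

\begin{example}
Monotonicity cannot be omitted. Consider the cubic polynomial
\[
\Phi(x)=Kx+\|Kx\|^2x.
\]
It vanishes only at $0$. For $u\ne0$, the solutions of $\Phi(x)=u$ are the points $x=(K+s)^{-1}u$ with $s>0$ and $s=\|K(K+s)^{-1}u\|^2$. The right side is positive, continuous and decreasing in $s$, so there is exactly one such $s$. Thus $\Phi$ is a bijection of $\ell^2$. Its inverse is discontinuous, since $\Phi(e_k)\to0$.
\end{example}

\begin{example}
Bounded analyticity cannot be weakened to real analyticity. Put $a(x)=\|x\|^2-1$ and
\[
\varphi(x)=a(x)+\sqrt{a(x)^2+\|Kx\|^2}.
\]
The radicand never vanishes, so $\varphi$ is real analytic on $\ell^2$. It is convex, because $(a,w)\mapsto a+\sqrt{a^2+\|w\|^2}$ is convex and nondecreasing in $a$. Since $\varphi\ge2a$, the gradient $\nabla\varphi$ is onto. By analyticity and this growth, $\varphi$ is not affine on any segment, so $\nabla\varphi$ is injective. However, $\nabla\varphi(e_k/2)\to0=\nabla\varphi(0)$. So both Theorem \ref{Thm:range} and Theorem \ref{Thm:open} fail for this real analytic monotone bijection.
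\end{example}

\section{Well-Posedness and Uniqueness in Infinite Dimensions}\label{Sec:5}

We now allow nonlinear constraints. Let
\begin{equation}\label{constr}
C=\{x:h_i(x)\le0,\ i\in I_1\},\qquad Q=\{y:h_i(y)\le0,\ i\in I_2\},
\end{equation}
where $I_1,I_2$ are disjoint finite sets and the $h_i$ are convex and boundedly analytic. We assume Slater's condition: each of the two systems is satisfied strictly at some point. Balls in Hilbert spaces are of this form. Given a solution $(x^*,y^*)$, let $I$ be the set of constraints active at it, and put
\[
\widehat F=F+\sum_{i\in I\cap I_1}h_i',\qquad\widehat G=G+\sum_{i\in I\cap I_2}h_i'.
\]

\begin{theorem}\label{Thm:unique}
Assume {\rm(G)}, and let $C$ and $Q$ be given by \eqref{constr} with Slater's condition. Then the SEP \eqref{SEP} is well-posed if and only if it has a unique solution and the affine hull of $\widehat F(X_1)+A^*\widehat G(X_2)$ is closed.
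\end{theorem}

\begin{proof}
We may assume that $S=\{0\}$. Regard the $h_i$ as functions on $X$, and fix $z_0$ with $h_i(z_0)<0$ for all $i$. By Slater's condition,
\[
N_D(z)=\cone\{h_i'(z):h_i(z)=0\},\quad\forall z\in D.
\]
Choose $\delta_0>0$ such that $h_i<0$ on $\Ball(0,2\delta_0)$ for all $i\notin I$. Let $\widehat\Phi=\Phi+\sum_{i\in I}h_i'$, and let $\widehat Z$ be the space $Z$ of the pair $(\widehat\Phi,B)$.

All summands of $\widehat\Phi$ are monotone, so a sequence is flat for $\widehat\Phi$ if and only if it is flat for each of them. Suppose that $(v_n)$ is flat for $h_i'$. Since $h_i''(0)$ is symmetric, Lemma \ref{Lem:flat} gives $h_i''(0)v_n\to0$. By \eqref{rigid}, for $i\in I$ and each $t$,
\begin{equation}\label{hflat}
h_i'(tv_n)\to h_i'(0),\qquad h_i(tv_n)-t\la h_i'(0),v_n\ra\to0.
\end{equation}
It also follows that a sequence is degenerate for $\widehat\Phi$ if and only if it is degenerate for $\Phi$ and flat for every $h_i'$ with $i\in I$.

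Let $v\in\widehat Z$ satisfy $\la h_i'(0),v\ra=0$ for all $i\in I$. For small $t$, \eqref{hflat} shows that $tv\in D$ and $N_D(tv)=N_D(0)$. Also $\Phi(tv)=\Phi(0)$ and $Bv=0$. So $tv\in S$, and $v=0$. Hence $\widehat Z$ is finite-dimensional. By \eqref{LR} and Lemma \ref{Lem:L}(i), applied to $\widehat\Phi$, the affine hull in the theorem is therefore closed if and only if
\begin{equation}\label{N}
\text{every weakly null $\widehat\Phi$-degenerate sequence is norm null.}
\end{equation}

Suppose that the SEP is well-posed, and let $(v_n)$ be weakly null and $\widehat\Phi$-degenerate. After scaling, $\|v_n\|\le\delta_0$. By \eqref{hflat}, $\limsup_nh_i(v_n)\le0$ for all $i$. Hence $z_n=(1-\theta_n)v_n+\theta_nz_0\in D$ for suitable $\theta_n\to0$. The points $z_n=(x_n,y_n)$ satisfy $z_n\rightharpoonup0$, $Bz_n\to0$ and $\Phi(z_n)\to\Phi(0)$. For $p\in C$ we have $\la F(0),p\ra\ge0$, so
\[
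f(x_n,p)\ge\la F(x_n),p-x_n\ra\ge-\la F(0),x_n\ra-\|F(x_n)-F(0)\|\,\|p-x_n\|.
\]
The same holds for $g$. Thus $(z_n)$ is approximating, so $z_n\to0$ and $v_n\to0$. This proves \eqref{N}.

Conversely, assume \eqref{N} and suppose that the SEP is not well-posed. Then there are $\delta\in(0,\delta_0]$ and $z_n\in\St(\epsilon_n)$ with $\epsilon_n\to0$ and $\|z_n\|\ge\delta$. Put $v_n=\delta z_n/\|z_n\|\in D$. Then $Bv_n\to0$, and \eqref{minty} for $z_n$ and $0$ gives
\[
\la\Phi(p),v_n-p\ra\le\epsilon_n(2+\delta+\|p\|),\quad\forall p\in D.
\]
Every weak cluster point of $(v_n)$ is therefore a solution, so $v_n\rightharpoonup0$. By Lemma \ref{Lem:Eke} we may add a norm null sequence and assume that $v_n\in D$, $r(v_n)\to0$ and $\|v_n\|\to\delta$.

By \eqref{resid}, $(v_n)$ is flat for $\Phi$. For $i\in I$, convexity and $h_i(v_n)\le0=h_i(0)$ give
\[
0\le\tfrac12\la h_i'(v_n/2)-h_i'(0),v_n\ra\le h_i(v_n)-\la h_i'(0),v_n\ra\le o(1).
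\]
So $(v_n)$ is flat for $h_i'$, and $h_i'(v_n)\to h_i'(0)$. Since $r(v_n)\to0$, there are $\lambda_{i,n}\ge0$ with
\[
\Phi(v_n)+\sum_{i\in I}\lambda_{i,n}h_i'(v_n)\to0.
\]
Pair this with $z_0$. As $\la h_i'(0),z_0\ra\le h_i(z_0)<0$, the multipliers are bounded. Hence the sequence $(\Phi(v_n))$ is relatively compact, and so is $\Lambda v_n=\Phi_0(v_n)+o(1)$. The latter is weakly null, so $\Lambda v_n\to0$. Thus $(v_n)$ is weakly null and $\widehat\Phi$-degenerate, while $\|v_n\|\to\delta$. This contradicts \eqref{N}.
\end{proof}

\begin{remark}
In finite dimensions every affine subspace is closed, and Theorem \ref{Thm:unique} gives the equivalence of \cite[Theorem 4.1]{DVX} for these data. For polyhedral $C$ and $Q$, Slater's condition can be dropped by Theorem \ref{Thm:range}.
\end{remark}

\begin{example}\label{Ex:ball}
On $\ell^2$ let $f(x,p)=\|Kp\|^2-\|Kx\|^2$, so that $F=2K^2$. If $C$ is the whole space or the unit ball, then $0$ is the only solution and no constraint is active. The range of $F$ is not closed, and indeed $e_k\in S(4^{-k})$. This is the standard example of a uniquely solvable problem that is not well-posed.

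Now let $a=(1/k)_{k\ge1}$ and $C=\{x:\|x-a\|^2\le\|a\|^2\}$. The only solution is still $0$, but the constraint is active, and $\widehat F(x)=2K^2x+2(x-a)$ is onto. By Theorem \ref{Thm:unique} the problem is well-posed. No H\"older estimate holds, because $e_k/k\in S(4^{-k})$. So polyhedrality cannot be omitted from the quantitative parts of Theorems \ref{Thm:local} and \ref{Thm:range}.
\end{example}

\section{Conclusion}\label{Sec:6}

For monotone split equilibrium problems with boundedly analytic data, the gap between uniqueness and well-posedness is exactly a closed range condition, as it is for linear equations. Over polyhedra, well-posedness always comes with a H\"older rate, and for polynomial data the optimal exponent is independent of the dimension. Example \ref{Ex:ball} shows that an active nonlinear constraint can restore well-posedness without giving such a rate. This leaves the following question.

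\medskip
\noindent In the setting of Theorem \ref{Thm:unique}, can the existence of a H\"older rate also be characterized through the ranges of $F$, $A^*G$ and the derivatives of the active constraints?

\end{document}
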